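# Three Points Determine the Dynamic Regret of Non-Stationary Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize how the minimax dynamic regret of a non-stationary linear bandit depends on its action sets. Take any family of action sets in $\mathbb R^d$ and any convex parameter region. Up to constants, an adaptive adversary with variation budget $B$ is no more harmful than an oblivious one who fixes a single action set, announces three collinear parameters in a slightly enlarged region, and moves among them with budget $\tilde O(d^2B)$. The regret is bounded on both sides by an explicit quantity that compares the harm of a change with the cost of noticing it, and the factor $d^2$ in this bound cannot be improved. A LinUCB rule with a randomized confidence level attains the bound. A second algorithm, which perturbs its estimate, runs in polynomial time with a linear optimization oracle and has $d^5$ in place of $d^2$. As consequences, the minimax rate is $\tilde\Theta(d^{4/5}B^{2/5}T^{3/5})$ for strongly convex action sets with parameters away from zero, and playing only plausibly optimal actions can cost a factor polynomial in $T$.

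## 1 INTRODUCTION

In a linear bandit, the mean reward of an action is the inner product of its $d$-dimensional feature with an unknown parameter. Exploration is usually driven by optimism, as in LinUCB [1], or by randomization. One can randomize the estimate, as in Thompson sampling [2], or the confidence level, as in RandLinUCB [23]. The first option needs only a linear optimization oracle. Gopalan [12] recently showed that it can be made minimax optimal when the parameter and the action set are fixed.

When the parameter drifts with total variation $B$ over $T$ rounds, the learner must also notice changes and recover from them [5]. Cheung et al. [6] proved a worst-case lower bound of $\Omega(d^{2/3}B^{1/3}T^{2/3})$ on dynamic regret. Optimistic algorithms with sliding windows, discounting or restarts achieve $\tilde O(d^{7/8}B^{1/4}T^{3/4})$ [6, 21, 27]. Kim and Tewari [16] obtained the same dependence on $B$ and $T$ with both kinds of randomization. The order $B^{1/3}T^{2/3}$ was reached by Wei and Luo [25] for a fixed action set and unknown $B$. For changing action sets, Hu et al. [14] proved $\tilde O(d\sqrt T+d^{5/6}B^{1/3}T^{2/3})$.

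These bounds describe the worst action sets. Kim and Tewari introduced randomization to reduce the conservatism of optimism. In their experiments the better method depended on the action sets, and the methods recovered from a change at different speeds. Worst-case bounds cannot explain such effects. In stationary problems the role of the action set is described by asymptotic lower bounds [18], information ratios [17] and the decision-estimation coefficient [9]. We know of no counterpart under a variation budget. This paper asks what the optimal dynamic regret is for given action sets, and whether randomized exploration attains it.

### 1.1 CONTRIBUTION

In Section 2, we fix a parameter and a permitted regret per round. Each of the two kinds of randomization yields one action distribution that is nearly the most informative about every possible change.

In Section 3, we define a critical rate $\psi^\star$ by an inequality on three collinear parameters. Our main result, Theorem 9, bounds the minimax dynamic regret $\mathcal R$ for every family of action sets:
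$$
T\psi^\star(\Theta,B)\;\lesssim\;\mathcal R(\Theta,B)\;\lesssim\;1+T\psi^\star\big(\Theta^r,\tilde O(d^2B)\big).
$$
Here $\Theta^r$ is the $r$-neighborhood of the parameter region $\Theta$. The theorem covers total variation, the number of changes and quadratic variation.

The difficulty is that drift occurs at many scales, while the directions that are cheap to observe change from round to round. We construct an estimate that tracks the parameter at all scales at once, with total loss linear in $B$ and polylogarithmic in $T$ (Lemma 6). We then show that this loss controls regret on every action set (Theorem 5).

In Section 4, we evaluate $\psi^\star$. This gives new minimax rates, shows that the factor $d^2$ is necessary, and quantifies the cost of conservatism.

The reduction is in the spirit of the hardest one-dimensional subproblems of Donoho and Liu [7]. Other borrowed tools are credited where they are used.

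**Table 1: Dynamic regret with changing action sets, up to logarithmic factors ($K$ is the number of arms)**

| ALGORITHM | REGRET BOUND | RANDOMNESS | ORACLE ACCESS |
|---|---|---|---|
| D-LinUCB [21, 27] | $d^{7/8}B^{1/4}T^{3/4}$ | No | No |
| D-RandLinUCB [16] | $d^{7/8}B^{1/4}T^{3/4}$ | Yes | No |
| D-LinTS [16] | $d^{7/8}(\log K)^{3/8}B^{1/4}T^{3/4}$ | Yes | Yes |
| Hu et al. [14] | $d\sqrt T+d^{5/6}B^{1/3}T^{2/3}$ | Yes | No |
| **MS-RandLinUCB [Algorithm 1]** | $1+T\psi^\star(\Theta^r,d^2B)$ | Yes | No |
| **MS-LinPE [Algorithm 2]** | $1+T\psi^\star(\Theta^r,d^5B)$ | Yes | Yes |
| **Lower bound, every family** | $T\psi^\star(\Theta,B)$ | | |

## 2 WARM-UP: EXPLORATION AROUND A FIXED PARAMETER

### 2.1 PRELIMINARIES

Throughout, $T\ge d\ge2$ and $L=\lceil\log_2T\rceil$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letters $c,C$ denote positive absolute constants, and $C_r$ denotes a constant bounded by a polynomial in $1/r$. Maximizers and eigenbases are selected by fixed measurable rules.

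An action set is a nonempty compact $\mathcal X\subset\mathbb B$. The gap of an action under $\theta$ is
$$\Delta_\theta(x)=\max_{x'\in\mathcal X}\langle x'-x,\theta\rangle .$$
For a distribution $\pi$ on $\mathcal X$, let $\Delta_\theta(\pi)=\mathbb E_\pi\Delta_\theta(X)$. As a function of $\theta$, this is nonnegative, convex and 2-Lipschitz. For $\psi>0$, define
$$
G(a,b)=\min_{x\in\mathcal X}\,[\Delta_a(x)+\Delta_b(x)],\qquad
J_\psi(p,v)=\max_{\pi:\ \Delta_p(\pi)\le\psi}\mathbb E_\pi\langle X,v\rangle^2 .
$$
Thus $G(a,b)$ measures the harm of not knowing whether the parameter is $a$ or $b$. The quantity $J_\psi(p,v)$ is the information about a change $v$ that regret $\psi$ can buy at $p$. It is nondecreasing in $\psi$.

**Definition 1 (Design).** A distribution $\pi$ with $\Sigma=\mathbb E_\pi XX^\top$ is a *$\Gamma$-design at $p$* if $\Delta_p(\pi)\le\psi$ and
$$
J_\psi(p,v)\le\Gamma\big(\|v\|_\Sigma^2+\|v\|^2/T\big)\quad\text{for all }v\in\mathbb R^d .
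$$

### 2.2 RANDOMIZED EXPLORATION

**Randomizing the confidence level :** We use a version of the log-determinant rule of Foster et al. [8]. Let $\pi$ maximize
$$
\mathbb E_\pi\langle X,p\rangle+\frac\psi d\log\det V,\qquad V=\mathbb E_\pi XX^\top+I/T. \tag{1}
$$
A finitely supported maximizer exists by compactness and Carathéodory's theorem.

By first-order optimality, every $X$ in its support maximizes $\langle x,p\rangle+\frac\psi d\|x\|_{V^{-1}}^2$. A parabola lies above its tangents, so
$$
X\in\arg\max_{x\in\mathcal X}\ \langle x,p\rangle+Z\|x\|_{V^{-1}},\qquad Z=\tfrac{2\psi}d\|X\|_{V^{-1}} .
$$
Up to tie-breaking, this is a RandLinUCB step. The random level $Z$ is shared by all arms, and its law is fitted to the action set.

**Perturbing the estimate :** Now suppose $\mathcal X$ is available only through an oracle that returns a maximizer of $\langle x,\theta\rangle$ for a given $\theta$. The following is a variant of the reweighted spanner of Zhu et al. [28]. Put $\omega(x)=\psi/(\psi+\Delta_p(x))$, start from $V=I/T$, and repeat two steps.

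1. Call the oracle at $p\pm2^i\psi V^{-1/2}e_l$ for all integers $-1\le i\le L$ and $1\le l\le d$.
2. If some answer $x$ has $\omega(x)\|x\|^2_{V^{-1}}\ge1$, record one such $x$ and add $\omega(x)xx^\top$ to $V$. Otherwise stop.

If $x_1,\dots,x_n$ were recorded, let $\pi$ play $x_j$ with probability $\omega(x_j)/n$. With the remaining probability it plays the oracle's answer at $p$.

**Lemma 2 (Two designs).**
(a) The maximizer of (1) is a $2d$-design at $p$.
(b) The oracle procedure records $n\le CdL$ actions and returns a $Cd^2L$-design at $p$.

*Proof.* (a) Differentiate (1) toward the point mass at $x$ and use $\operatorname{tr}(V^{-1}\Sigma)\le d$. This gives
$$
\tfrac\psi d\|x\|_{V^{-1}}^2\le\psi+\Delta_p(x)-\Delta_p(\pi).
$$
Taking $x$ optimal shows $\Delta_p(\pi)\le\psi$. For every $x$, Cauchy–Schwarz gives $\langle x,v\rangle^2\le d(1+\Delta_p(x)/\psi)\|v\|_V^2$. Hence $J_\psi(p,v)\le2d\|v\|_V^2$.

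(b) Each recorded action at least doubles $\det V$. So $2^n\le(1+nT)^d$, and $n\le CdL$.

We claim that $\omega(x)\|x\|_{V^{-1}}^2\le32d$ for all $x\in\mathcal X$ at termination. If not, there are $x$ and $u=\pm V^{-1/2}e_l$ such that $y=\langle x,u\rangle>0$ and $\omega(x)y^2>32$. Then $\sqrt{32}<y\le\sqrt T$ and $\Delta_p(x)\le\psi y^2/32$. One of the multipliers $z=2^i\psi$ lies in $[\psi y/16,\psi y/8]$. Let $x'$ be the answer at $p+zu$, and let $y'=\langle x',u\rangle$. Then
$$
zy'-\Delta_p(x')\ge zy-\Delta_p(x)\ge zy/2 .
$$
Thus $y'\ge y/2>\sqrt8$ and $\Delta_p(x')\le zy'\le\psi y'^2/4$. It follows that $\omega(x')\|x'\|_{V^{-1}}^2\ge\omega(x')y'^2\ge1$, which contradicts termination.

The claim gives $J_\psi(p,v)\le64d\|v\|_V^2$ as in (a). Finally, $V\preceq n\Sigma+I/T$, and $\Delta_p(\pi)\le\psi$ because $\omega\Delta_p\le\psi$. ∎

## 3 NON-STATIONARY STOCHASTIC LINEAR BANDIT

### 3.1 PRELIMINARIES

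Fix a family $\mathfrak X$ of action sets and a known compact convex set $\Theta\subset\mathbb B$. For $r\in(0,1]$, write $\Theta^r=\Theta+r\mathbb B$.

In round $t$, an adversary who has seen the whole past selects $\mathcal X_t\in\mathfrak X$ and $\theta_t\in\Theta$. The learner receives $\mathcal X_t$, chooses $X_t\in\mathcal X_t$ using fresh randomness, and observes $Y_t=\langle X_t,\theta_t\rangle+\eta_t$. The noise is 1-subGaussian conditionally on everything that precedes it. The dynamic regret is $R(T)=\sum_t\Delta_{\theta_t}(X_t)$, with gaps computed in $\mathcal X_t$. We write $\mathbb E_t$ for expectation given the past, $\mathcal X_t$ and $\theta_t$.

For a fixed $\alpha\in[0,2]$, the path must satisfy
$$
\max_{t_0<\dots<t_m}\ \sum_{j=1}^m\|\theta_{t_j}-\theta_{t_{j-1}}\|^\alpha\le B,\qquad\text{where }0^0=0. \tag{2}
$$
The case $\alpha=1$ is total variation, $\alpha=0$ counts changes, and $\alpha=2$ is the quadratic variation used in dynamic pricing [15]. We assume $B\ge32$, so that the budget pays for one round trip across $\Theta^r$.

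Let $\mathcal R(\Theta,B)$ be the minimax value of $\mathbb E R(T)$. The dependence on $\mathfrak X$, $T$ and $\alpha$ is suppressed.

A *triple* in $\Theta$ consists of distinct $a,b\in\Theta$ and a point $p$ on the segment $[a,b]$. In a *three-point problem*, one action set from $\mathfrak X$ and one triple are fixed and revealed to the learner. The path is chosen in advance, takes values in $\{a,p,b\}$ and satisfies (2). The noise is standard Gaussian. Let $\mathcal R_3(\Theta,B)$ be the supremum of the minimax regrets of these problems. Clearly $\mathcal R_3\le\mathcal R$.

**Definition 3 (Critical rate).** The rate $\psi^\star(\Theta,B)$ is the infimum of all $\psi>0$ such that, for every $\mathcal X\in\mathfrak X$ and every triple in $\Theta$,
$$
G(a,b)\le\psi\Big(1+\frac TB\,\|b-a\|^\alpha J_\psi(p,b-a)\Big). \tag{3}
$$

To interpret (3), suppose the learner spends regret $\psi$ per round at $p$. A move to $a$ or $b$ then goes unnoticed for about $1/J_\psi$ rounds, each costing about $G$. The adversary can afford about $B/\|b-a\|^\alpha$ such moves. Inequality (3) says that their total damage is at most of order $\psi T$.

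Since $J_\psi$ is monotone, (3) holds for every $\psi>\psi^\star$. For the same reason, $\psi^\star(\Theta,MB)\le M\psi^\star(\Theta,B)$ for all $M\ge1$.

### 3.2 MULTISCALE ESTIMATOR

Let $\epsilon_k=2^{-k}$. We measure an estimation error $v$ by
$$
\ell_\Sigma(v)=\sum_{k=0}^L\epsilon_k^\alpha\min_{\|e\|\le4\epsilon_k}\|v-e\|_\Sigma^2 . \tag{4}
$$
Level $k$ forgives errors of size $4\epsilon_k$, and its weight is what the adversary pays for a move of size $\epsilon_k$. Under a total variation budget, the optimal cumulative squared error grows polynomially in $T$ (see [4]). The cumulative loss (4) will grow only polylogarithmically.

For the analysis, divide time into *level-$k$ pieces*. The first begins at $t=1$. A new one begins whenever $\theta_t$ is more than $\epsilon_k$ away from the parameter at the start of the current piece. By (2), the number of pieces is at most
$$
1+B\epsilon_k^{-\alpha}\le2B\epsilon_k^{-\alpha}. \tag{5}
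$$

The estimate must be accurate in the directions that its own design explores. We resolve this circularity with a randomized fixed point, a device known from forecast hedging [10] and expected variational inequalities [26].

Given any map $g:\Theta\to\mathbb R^d$ with $\|g\|\le32$, the routine $\mathrm{Sample}(g)$ starts from a fixed $p^1\in\Theta$ and iterates
$$p^{j+1}=\Pi_\Theta\big(p^j+\mu g(p^j)\big),\qquad \mu=2^{-10}/T,$$
where $\Pi_\Theta$ is Euclidean projection. It returns one of the first $n=2^{12}T^2$ iterates uniformly at random.

**Lemma 4.** The output $p$ satisfies $\mathbb E\langle g(p),\theta-p\rangle\le1/T$ for every $\theta\in\Theta$.

*Proof.* Projection is nonexpansive, so
$$2\mu\langle g(p^j),\theta-p^j\rangle\le\|p^j-\theta\|^2-\|p^{j+1}-\theta\|^2+2^{10}\mu^2.$$
Summing over $j$ bounds the expectation by $2/(\mu n)+2^9\mu=1/T$. ∎

### 3.3 RANDOMIZED EXPLORATION

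Both algorithms draw an estimate $p_t$ and then play a design at $p_t$. In round $t$, let $\pi_p$ denote the design at $p$ on $\mathcal X_t$, and let $\Sigma_p$ be its second moment matrix. We abbreviate $\Sigma_t=\Sigma_{p_t}$.

#### 3.3.1 Multiscale Randomized Linear UCB

For each $0\le k\le L$, take an $\epsilon_k$-net of $\Theta$ with at most $(3/\epsilon_k)^d$ points. Each net point $w$ defines a convex *cell* $Q=\Theta\cap(w+2\epsilon_k\mathbb B)$. Let $\mathcal Q$ collect the cells of all levels, so that $\log(T|\mathcal Q|)\le CdL$.

A cell predicts with the point of it that is hardest to distinguish from the current estimate:
$$q_Q(p)\in\arg\min_{q\in Q}\|q-p\|_{\Sigma_p}.$$
The cells are weighted by fixed share [13]. As in defensive forecasting [24], the estimate is chosen so that the weighted cells cannot profit by betting against it.

> **Algorithm 1: MS-RandLinUCB**
>
> **Input:** $\Theta$ and $\psi>0$. Use the design (1). Let $W_1$ be uniform on $\mathcal Q$.
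>
> **For** $t=1,\dots,T$:
> 1. Draw $p_t=\mathrm{Sample}(g_t)$, where $g_t(p)=\Sigma_p\sum_QW_t(Q)\,(q_Q(p)-p)$.
> 2. Play $X_t\sim\pi_{p_t}$ and observe $Y_t$.
> 3. Form the distribution $W'(Q)\propto W_t(Q)\exp\big(-(Y_t-\langle X_t,q_Q(p_t)\rangle)^2/40\big)$.
> 4. Set $W_{t+1}=(1-1/T)W'+W_1/T$.

#### 3.3.2 Multiscale Linear Perturbed Estimate

The second algorithm replaces the cells by polynomially many ridge estimators. Each learns only in directions where it is uncertain, following the layering idea of [3, 22].

For every start time $s$ and level $0\le k\le L$, estimator $(s,k)$ is created at the beginning of round $s$ with $U=\beta^2I$ and $m=0$, where $\beta=\sqrt{dL}$. It is *sure* of a unit vector $u$ if $\|u\|_{U^{-1}}\le\epsilon_k$.

Given $u$, let $y_k=\langle u,U^{-1}m\rangle$ for the most recently created level-$k$ estimator that is sure of $u$, if there is one. Note that $y_0=0$ always exists. We choose among levels by Lepski's method [20]. Take the largest $k$ such that $y_0,\dots,y_k$ exist and
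$$|y_j-y_{j-1}|\le51\beta\epsilon_j\quad\text{for all }1\le j\le k.$$
Let $\hat y_t(u)$ be this $y_k$ clipped to $[-1,1]$. With the eigendecomposition $\Sigma_p=\sum_i\sigma_iu_iu_i^\top$, define the convex function
$$
f_{t,p}(\theta)=\sum_i\sigma_i\,|\langle u_i,\theta\rangle-\hat y_t(u_i)|^{2+\alpha}.
$$

> **Algorithm 2: MS-LinPE**
>
> **Input:** $\Theta$, $\alpha$ and $\psi>0$. Use the oracle design of Section 2.2.
>
> **For** $t=1,\dots,T$:
> 1. Create the estimators $(t,0),\dots,(t,L)$.
> 2. Draw $p_t=\mathrm{Sample}(g_t)$, where $g_t(p)=-\nabla_\theta f_{t,p}(\theta)|_{\theta=p}$.
> 3. Play $X_t\sim\pi_{p_t}$ and observe $Y_t$.
> 4. For each estimator, let $P_t$ project onto the span of those eigenvectors $u_i$ of $\Sigma_t$ of which it is not sure. Update $U\leftarrow U+P_t\Sigma_t$ and $m\leftarrow m+P_tX_tY_t$.

In both algorithms $\|g_t\|\le32$, since $\operatorname{tr}\Sigma_p\le1$. Algorithm 2 uses $\mathrm{poly}(d,T)$ oracle calls, projections onto $\Theta$ and $d\times d$ matrix operations.

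### 3.4 ANALYSIS

We first convert the loss (4) into regret, and then bound that loss for each algorithm. The lower bound comes last.

#### 3.4.1 Instantaneous Regret

**Theorem 5.** Let $B'>0$, $\psi>\psi^\star(\Theta^r,B')$ and $\lambda=\psi T/B'$. Let $\mathcal X\in\mathfrak X$ and $p,\theta\in\Theta$. If $\pi$ is a $\Gamma$-design at $p$ with second moment $\Sigma$, then
$$
\Delta_\theta(\pi)\le C_r\Big[\psi+\frac{1+\lambda\Gamma}T+\lambda\Gamma L^{1+\alpha}\,\ell_\Sigma(\theta-p)\Big].
$$

*Proof.* Write $F(y)=\Delta_y(\pi)$ and $\gamma=r/4$.

*One displacement.* Suppose $u\ne0$ and $p+u\in\Theta^r$, so that $\|u\|\le3$. Put $a=p-\gamma u$ and $b=p+u$. Then $a\in\Theta^r$ and $(1+\gamma)p=a+\gamma b$. Let $x_0$ attain $G(a,b)$. The function $y\mapsto F(y)-\Delta_y(x_0)$ is linear, so
$$
F(a)+\gamma F(b)=\Delta_a(x_0)+\gamma\Delta_b(x_0)+(1+\gamma)\big(F(p)-\Delta_p(x_0)\big)\le G(a,b)+2\psi .
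$$
Now use $F(a)\ge0$, inequality (3) for this triple with budget $B'$, and Definition 1. We obtain
$$
F(p+u)\le C_r\big[\psi+\lambda\Gamma/T+\lambda\Gamma\|u\|^\alpha\|u\|_\Sigma^2\big]. \tag{6}
$$
This also holds for $u=0$.

*Chaining.* Let $v=\theta-p$. Choose $v_k$ to minimize $\|v_k\|_\Sigma$ subject to $\|v_k-v\|\le4\epsilon_k$. Then
$$\ell_\Sigma(v)=\sum_k\epsilon_k^\alpha\|v_k\|_\Sigma^2,\qquad \|v_{k+1}-v_k\|\le6\epsilon_k.$$
Let $j$ be the least integer with $\epsilon_j\le r^2/(30L)$. If $j>L$, then $T\le C_r$, and the claim follows from $F(\theta)\le2$. Otherwise put $M=5L/r$ and write
$$
v_L=\frac1{1+\gamma}\,u_*+\sum_{k=j}^{L-1}\frac1M\,u_k,\qquad u_*=(1+\gamma)v_j,\quad u_k=M(v_{k+1}-v_k).
$$
The coefficients sum to at most $4/(4+r)+r/5\le1$. We give the remaining weight to the displacement $0$.

Inequality (6) applies to each displacement. Indeed, $\|u_k\|\le6M\epsilon_j\le r$, and
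$$\|p+u_*-\theta\|\le4\epsilon_j+\gamma\|v_j\|\le4\epsilon_j+3r/4\le r.$$
Since $\epsilon_j>r^2/(60L)$, we also have
$$
\|u_*\|^\alpha\|u_*\|_\Sigma^2\le C_rL^\alpha\epsilon_j^\alpha\|v_j\|_\Sigma^2,\qquad
\frac1M\|u_k\|^\alpha\|u_k\|_\Sigma^2\le CM^{1+\alpha}\epsilon_{k+1}^\alpha\big(\|v_k\|_\Sigma^2+\|v_{k+1}\|_\Sigma^2\big).
$$
Convexity of $F$ now gives the claimed bound for $F(p+v_L)$. Finally, $F(\theta)\le F(p+v_L)+8/T$, because $F$ is 2-Lipschitz and $\epsilon_L\le1/T$. ∎

The next lemma holds for every $\psi$ and every sequence of action sets.

**Lemma 6 (Tracking).** Let $\mathcal L=\mathbb E\sum_{t=1}^T\ell_{\Sigma_t}(\theta_t-p_t)$. Under (2),

(a) MS-RandLinUCB satisfies $\mathcal L\le CdL^2B$;

(b) MS-LinPE satisfies $\mathcal L\le Cd^{2+\alpha}L^5B$.

*Proof.* We prove (a) here and (b) in Appendix A. Define
$$
\xi_t(Q)=\tfrac1{40}\big[(Y_t-\langle X_t,p_t\rangle)^2-(Y_t-\langle X_t,q_Q(p_t)\rangle)^2\big],\qquad D_t=\sum_QW_t(Q)e^{\xi_t(Q)}.
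$$
Step 3 of Algorithm 1 reads $W'=W_te^{\xi_t}/D_t$.

*The mixture gains almost nothing.* Fix a cell and put $q=q_Q(p_t)$. Let $z=\langle X_t,q-p_t\rangle$ and $y=\langle X_t,\theta_t-p_t\rangle$. Then $|z|,|y|\le2$ and $\xi_t(Q)=z(y+\eta_t)/20-z^2/40$. The mean of $e^{\xi_t(Q)}$ over the noise is at most $e^s$, where
$$s=zy/20-19z^2/800.$$
Since $|s|\le3|z|/20<1$, we have $e^s\le1+s+s^2\le1+zy/20$. Average over $X_t$, the cells and $p_t$. Lemma 4 gives
$$
\mathbb E_tD_t\le1+\tfrac1{20}\mathbb E_t\langle g_t(p_t),\theta_t-p_t\rangle\le1+1/T .
$$
By Jensen's inequality, $\mathbb E\sum_t\log D_t\le1$.

*A cell containing $\theta_t$ gains.* Fix a level $k$. At the start of each level-$k$ piece, choose a level-$k$ cell whose center is within $\epsilon_k$ of the current parameter. Call it $Q_t$ throughout the piece. It contains $\theta_t$ and is determined before $p_t$ is drawn.

Let $q_t=q_{Q_t}(p_t)$. Convexity of the cell gives $(q_t-p_t)^\top\Sigma_t(\theta_t-q_t)\ge0$. Therefore
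$$
\mathbb E_t[\xi_t(Q_t)\mid p_t]=\tfrac1{20}(q_t-p_t)^\top\Sigma_t(\theta_t-p_t)-\tfrac1{40}\|q_t-p_t\|_{\Sigma_t}^2\ge\tfrac1{40}\|q_t-p_t\|_{\Sigma_t}^2 .
$$

*Comparison.* Every weight $W_t(Q)$ is at least $1/(T|\mathcal Q|)$, and $W'\le1$. So on a piece $[t_1,t_2]$,
$$
\sum_{t=t_1}^{t_2}\big(\xi_t(Q_t)-\log D_t\big)\le\log(T|\mathcal Q|)+(t_2-t_1)\log\tfrac T{T-1}\le CdL .
$$
Sum over the pieces using (5), and take expectations. This yields
$$\epsilon_k^\alpha\,\mathbb E\sum_t\|q_t-p_t\|_{\Sigma_t}^2\le CdLB.$$
The vector $e=\theta_t-q_t$ has norm at most $4\epsilon_k$, so it is admissible at level $k$ of (4). Summing over $k$ completes the proof. ∎

#### 3.4.2 Dynamic Regret

**Corollary 7 (Dynamic regret of the two algorithms).** Let $B'=d^2L^{3+\alpha}B$ for MS-RandLinUCB, and $B'=d^{4+\alpha}L^9B$ for MS-LinPE. If $\psi>\psi^\star(\Theta^r,B')$, then
$$\mathbb ER(T)\le C_r(1+\psi T).$$

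*Proof.* Summing Theorem 5 over the rounds gives
$$\mathbb ER(T)\le C_r\big[1+\psi T+\lambda\Gamma(1+L^{1+\alpha}\mathcal L)\big].$$
By Lemmas 2 and 6, $\Gamma(1+L^{1+\alpha}\mathcal L)\le CB'$. It remains to note that $\lambda B'=\psi T$. ∎

The lower bound hides rare excursions in blocks too short for detection, extending the multi-armed arguments of [5, 11].

**Theorem 8 (Lower bound).** For every convex $\Theta'\subset2\mathbb B$ and $B\ge32$,
$$T\psi^\star(\Theta',B)\le2^{13}\,\mathcal R_3(\Theta',B).$$

*Proof.* Take $\psi>\mathcal R_3(\Theta',B)/T$, an action set and a triple. Some algorithm has expected regret at most $\psi T$ on every admissible path in $\{a,p,b\}$. Put $v=b-a$ and $J=J_\psi(p,v)$, and define
$$
H=\min\Big\{T,\Big\lceil\frac1{64J}\Big\rceil\Big\},\quad n=\Big\lfloor\frac TH\Big\rfloor,\quad N=\Big\lfloor\frac B{2\|v\|^\alpha}\Big\rfloor,\quad w=\min\Big\{\frac12,\frac N{2n}\Big\}.
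$$
Here $H=T$ if $J=0$, and $N\ge1$ because $\|v\|\le4$.

*A random path.* Form $n$ blocks of length $H$. Independently mark each block with probability $w$. Call a block *live* if fewer than $N$ marks precede it. On a live marked block, the parameter is $a$ or $b$ according to a fair coin. At all other times it is $p$. The path has at most $2N$ jumps and diameter at most $\|v\|$, so it satisfies (2).

By Markov's inequality, each block is live with probability at least $1-nw/N\ge1/2$. The expected number of live blocks is thus at least $T/(4H)$. Hence there are a block and a past, under which that block is live, such that its conditional expected regret is at most $4\psi H$.

Condition on this past, and let $R_p,R_a,R_b$ be the expected regrets in the block under the three parameters. Then $(1-w)R_p+\frac w2(R_a+R_b)\le4\psi H$, so
$$
R_p\le8\psi H,\qquad R_a+R_b\le8\psi H/w. \tag{7}
$$

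*The excursion is not detected.* Under $p$, the average action distribution in the block has gap at most $8\psi$. Mixing it with an optimal action in proportions $1:7$ shows that $\mathbb E_p\sum_t\langle X_t,v\rangle^2\le8HJ$.

Let $\mathbb P_p,\mathbb P_a,\mathbb P_b$ be the laws of the block's action sequence. If $H=1$, they coincide. If $H\ge2$, then $HJ\le1/32$. Both $a-p$ and $b-p$ are multiples of $v$ with coefficient in $[-1,1]$. The chain rule therefore bounds $\mathrm{KL}(\mathbb P_p,\mathbb P_a)$ and $\mathrm{KL}(\mathbb P_p,\mathbb P_b)$ by $4HJ\le1/8$. By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_a,\mathbb P_b)\le1/2$.

Every action has $\Delta_a+\Delta_b\ge G(a,b)$, so $R_a+R_b\ge HG(a,b)/2$. Together with (7), this gives
$$G(a,b)\le32\psi\max\{1,n/N\}.$$
If $H=T$, then $n/N\le1$. Otherwise $n\le64TJ$ and $N\ge B/(4\|v\|^\alpha)$, so $n/N\le256(T/B)\|v\|^\alpha J$. In both cases (3) holds with $2^{13}\psi$ in place of $\psi$. The action set and the triple were arbitrary, which proves the theorem. ∎

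Take $\psi=\psi^\star(\Theta^r,B')+1/T$ in Corollary 7, and apply Theorem 8 to $(\Theta,B)$ and $(\Theta^r,B')$. This gives our main result.

**Theorem 9 (Three-point principle).** Let $\mathfrak X$ be any family of action sets and $\Theta\subset\mathbb B$ any compact convex set. Let $\alpha\in[0,2]$, $r\in(0,1]$, $B\ge32$ and $B'=d^2L^{3+\alpha}B$. Then
$$
2^{-13}\,T\psi^\star(\Theta,B)\;\le\;\mathcal R(\Theta,B)\;\le\;C_r\big(1+T\psi^\star(\Theta^r,B')\big) \tag{8}
$$
and
$$
\mathcal R_3(\Theta,B)\;\le\;\mathcal R(\Theta,B)\;\le\;C_r\big(1+\mathcal R_3(\Theta^r,B')\big).
$$
MS-RandLinUCB attains both upper bounds.

**The enlargement of the region :** For the usual region $\Theta=\mathbb B$, the enlargement can be dropped. Doubling a triple doubles $G$, and $J_{2\psi}(2p,2v)=4J_\psi(p,v)$. Hence $\psi^\star(2\mathbb B,B')\le2\psi^\star(\mathbb B,B')$.

It can also be dropped for most neighborhoods of any region. The function $s\mapsto\log(1+T\psi^\star(\Theta^s,B'))$ is nondecreasing and at most $CL$. With $r=L^{-2}$, it grows by more than 1 between $s$ and $s+r$ only for $s$ in a set of measure $O(1/L)$. For all other $s$ with $\Theta^s\subset\mathbb B$, Theorem 9 holds for $\Theta^s$ without enlargement, at a polylogarithmic cost.

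**Trade-off between oracle efficiency and optimality :** MS-RandLinUCB depends on $\mathfrak X$, $\alpha$ and $B$ only through the number $\psi$, but it keeps $T^{O(d)}$ weights. MS-LinPE runs in polynomial time and satisfies the same upper bounds with $d^{4+\alpha}L^9B$ in place of $B'$. For every family of action sets, efficiency therefore costs our bound only a $\mathrm{poly}(d,L)$ factor.

## 4 EXAMPLES

We first bound the critical rate by the smoothness of the optimal reward.

**Lemma 10.** Let $\kappa,\nu>0$. Suppose $G(a,b)\le\kappa\|a-b\|^\nu$ for all $\mathcal X\in\mathfrak X$ and $a,b\in\Theta^r$. Then
$$
\psi^\star(\Theta^r,B)\le\big(2\kappa^{\alpha/\nu}B/T\big)^{\nu/(2\nu+\alpha)} .
$$

*Proof.* Let $\psi$ be the right side. Inequality (3) needs checking only when $G=G(a,b)>\psi$. Let $x_a,x_b$ be optimal for $a,b$, let $v=b-a$, and put
$$
y=\langle x_b-x_a,v\rangle=\Delta_b(x_a)+\Delta_a(x_b)\ge2G. \tag{9}
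$$
One of these two actions, say $x$, has $|\langle x,v\rangle|\ge y/2$. By convexity, $\Delta_p(x)\le y$. Play $x$ with probability $\psi/y$, and otherwise play an action optimal for $p$. This shows $J_\psi(p,v)\ge\psi y/4\ge\psi G/2$.

Since $\|v\|\ge(\psi/\kappa)^{1/\nu}$, the right side of (3) is at least $G\psi^2(\psi/\kappa)^{\alpha/\nu}T/(2B)=G$. ∎

**Curved action sets :** Call $\mathcal X$ *$\mu$-curved* if $\Delta_\theta(x)\ge\mu\|\theta\|\,\|x-x_\theta\|^2$ for all $\theta$ and $x\in\mathcal X$, where $x_\theta$ is optimal for $\theta$. Strongly convex bodies have this property, and $\mathbb B$ is $\frac12$-curved. Let $\Theta_0=e_d/2+\frac18\mathbb B$.

**Corollary 11.** Suppose $d^2B\le T$.

(a) For every $\mathfrak X$ and $\Theta$, we have $\mathcal R=\tilde O\big(T(d^2B/T)^{1/(2+\alpha)}\big)$.

(b) Fix $\mu>0$. If all sets in $\mathfrak X$ are $\mu$-curved and $\|\theta\|\ge1/4$ on $\Theta$, then $\mathcal R=\tilde O\big(T(d^2B/T)^{2/(4+\alpha)}\big)$.

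Both bounds are tight up to logarithmic factors for $\mathfrak X=\{\mathbb B\}$, with $\Theta=\mathbb B$ in (a) and $\Theta=\Theta_0$ in (b).

*Proof.* Take $r=1/8$. By (9), $G\le\|v\|$ always holds. In case (b),
$$y\ge\tfrac\mu4\|x_a-x_b\|^2\ge\tfrac\mu4\,y^2/\|v\|^2,$$
so $G\le2\|v\|^2/\mu$. Apply Lemma 10 with budget $B'$ and Theorem 9, taking $\nu=1$ and $\nu=2$ respectively. The lower bounds are proved in Appendix B. ∎

For total variation, (a) is the worst-case rate $d^{2/3}B^{1/3}T^{2/3}$, matching [6]. Part (b) is the faster rate $d^{4/5}B^{2/5}T^{3/5}$. The dimension enters these bounds only through $B'$. Their tightness therefore shows that $d^2$ in (8) cannot be replaced by a smaller power of $d$.

**The cost of conservatism :** The next example is a drifting analogue of the one in [18]. Two similar actions compete to be the best, and two poor actions are informative.

**Corollary 12.** Let $d=2$, $\alpha=1$, $\Theta=\Theta_0$ and $0<s\le1/2$. For the action set $\{\pm se_1,\ (\pm e_1-e_2)/2\}$,
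$$
1+\mathcal R=\tilde\Theta\Big(1+\min\big\{sT,\ (sB)^{1/3}T^{2/3},\ s^{3/4}B^{1/4}T^{3/4}\big\}\Big).
$$
Any algorithm that plays only actions optimal for some parameter in $\Theta$ has worst-case regret at least $c\min\{sT,(sB)^{1/3}T^{2/3}\}$.

*Proof.* Put $\rho=B/T$ and $r=1/8$. On $\Theta^r$, the optimal reward is $s|\langle e_1,\theta\rangle|$, so $G\le s\|v\|\le s$. Together with Lemma 10, this gives $\psi^\star(\Theta^r,B)\le\min\{s,(2s\rho)^{1/3}\}$.

For $\psi\le s$, playing each poor action with probability $\psi/4$ shows $J_\psi(p,v)\ge\psi\|v\|^2/8$. When $G>\psi$, the right side of (3) is then at least $\psi^2G^3/(8s^3\rho)\ge G\psi^4/(8s^3\rho)$. Hence also $\psi^\star(\Theta^r,B)\le(8s^3\rho)^{1/4}$.

Conversely, suppose $\psi\le s/8$ satisfies (3) on $\Theta$. Let $\delta=\psi/s$, $p=e_2/2$, $a=p-\delta e_1$ and $b=p+\delta e_1$. Then $G=2\psi$. The poor actions have gap $1/4$ at $p$, so $J_\psi(p,b-a)\le4\delta^2(s^2+\psi)$. Inequality (3) forces
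$$8\psi^3(s^2+\psi)\ge s^3\rho.$$
Thus $\psi^\star(\Theta,B)\ge c\min\{s,(s\rho)^{1/3},(s^3\rho)^{1/4}\}$, and Theorem 9 proves the first claim.

The poor actions are never optimal on $\Theta$. Removing them leaves the other gaps unchanged and turns the last display into $8\psi^3\ge s\rho$. Theorem 8 proves the second claim. ∎

The restriction covers optimism over confidence sets inside $\Theta$, as well as Thompson sampling with any prior on $\Theta$-valued paths. For $s=T^{-1/2}$ and constant $B$, all such methods suffer $\Omega(T^{1/2})$ regret. Both of our algorithms achieve $\tilde O(T^{3/8})$.

## 5 CONCLUSION

The minimax dynamic regret of a linear bandit is governed by its hardest three-point subproblem, up to a factor $\tilde O(d^2)$ in the budget and a small enlargement of the parameter region. Randomizing the confidence level attains this bound for every family of action sets. Perturbing the estimate attains it in polynomial time with a larger power of $d$.

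The factor $d^2$ is necessary in general, but it need not be tight for a particular family. Our choice of $\psi$ requires knowledge of the family and the budget. It remains open which families admit optimal regret without this knowledge, and what the best power of $d$ is for oracle-efficient algorithms.

## A PROOF : TRACKING BOUND FOR MS-LinPE

We prove Lemma 6(b). Fix an estimator $(s,k)$, and let $S_\tau=P_\tau\Sigma_\tau=P_\tau\Sigma_\tau P_\tau$. At the beginning of round $t$, its matrix is $U_t=\beta^2I+\sum_{\tau=s}^{t-1}S_\tau$. Its error is
$$
U_t^{-1}m_t-\theta_t=U_t^{-1}\Big[M_t+\sum_{\tau=s}^{t-1}S_\tau(\theta_\tau-\theta_t)-\beta^2\theta_t\Big],\qquad M_t=\sum_{\tau=s}^{t-1}(P_\tau X_\tau Y_\tau-S_\tau\theta_\tau). \tag{10}
$$

**Mass of unsure directions.** The eigenvalues of $U_\tau^{-1/2}S_\tau U_\tau^{-1/2}$ lie in $[0,1]$, where $x\le2\log(1+x)$. By the definition of $P_\tau$,
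$$
\epsilon_k^2\sum_{\tau=s}^T\operatorname{tr}S_\tau\le\sum_{\tau=s}^T\operatorname{tr}(U_\tau^{-1}S_\tau)\le2\log\frac{\det U_{T+1}}{\det U_s}\le2d\log(1+T)\le4\beta^2. \tag{11}
$$

**Noise.** Fix $w\in\mathbb B$. Put $z=\langle w,P_\tau X_\tau\rangle$ and $y=\langle X_\tau,\theta_\tau\rangle$, so that $|z|,|y|\le1$. Since $e^x\le1+x+x^2$ for $x\le3/2$, the mean of $e^{zY_\tau}$ over the noise is at most
$$e^{zy+z^2/2}\le1+zy+3z^2.$$
Averaging over $X_\tau$ gives $\mathbb E_\tau[e^{zY_\tau}\mid p_\tau]\le\exp(w^\top S_\tau\theta_\tau+3w^\top S_\tau w)$. Therefore $\mathbb Ee^{\phi_t(w)}\le1$, where
$$\phi_t(w)=\langle w,M_t\rangle-3w^\top(U_t-\beta^2I)w.$$

Let $\Phi_t$ be the average of $e^{\phi_t}$ over $\mathbb B$. By Markov's inequality and a union bound, there is an event $E$ of probability at least $1-1/T$ on which $\Phi_t\le T^3(L+1)$ for all $s,k,t$.

For $\|w\|\le1/2$, the average of $\phi_t$ over $w+\frac1{2T}\mathbb B$ is at least $\phi_t(w)-1/2$. Jensen's inequality then shows that on $E$,
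$$\phi_t(w)\le\log\Phi_t+d\log(2T)+1/2\le5\beta^2.$$
If $M_t\ne0$, take $w=\frac\beta2U_t^{-1}M_t/\|M_t\|_{U_t^{-1}}$. It has $\|w\|_{U_t}=\beta/2$, and hence $\|w\|\le1/2$. We conclude that $\|M_t\|_{U_t^{-1}}\le12\beta$ on $E$.

**Drift.** Suppose $s$ and $t$ lie in the same level-$k$ piece. Then $\|\theta_\tau-\theta_t\|\le2\epsilon_k$ for $s\le\tau\le t$. Cauchy–Schwarz and (11) give
$$
\Big\|\sum_\tau S_\tau(\theta_\tau-\theta_t)\Big\|_{U_t^{-1}}\le\Big(\sum_\tau\|\theta_\tau-\theta_t\|_{S_\tau}^2\Big)^{1/2}\le4\beta .
$$
Also $\|\beta^2\theta_t\|_{U_t^{-1}}\le\beta$. By (10), on $E$, such an estimator predicts $\langle u,\theta_t\rangle$ within $17\beta\epsilon_k$ whenever it is sure of $u$.

**Choice of level.** Work on $E$. At level $k$, call the estimator created at the start of the current piece the *reference* estimator. If it is sure of $u$, then the most recent sure estimator also starts within the piece. In that case $y_k$ exists and has error at most $17\beta\epsilon_k$.

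Suppose the reference estimators of levels $0,\dots,k$ are all sure of $u$. Then the Lepski tests pass through level $k$. Later accepted levels move the prediction by at most $51\beta\epsilon_k$ in total, and clipping cannot increase the error. So
$$|\hat y_t(u)-\langle u,\theta_t\rangle|\le68\beta\epsilon_k.$$

The level-0 reference estimator is always sure. Charge each eigenvector of $\Sigma_t$ to the first level $k\ge1$ whose reference estimator is not sure of it. Its error is at most $136\beta\epsilon_k$. If there is no such level, its error is at most $68\beta/T$.

By (11), the eigenvalues charged to level $k$ during one piece sum to at most $4\beta^2/\epsilon_k^2$. Using (5),
$$
\sum_tf_{t,p_t}(\theta_t)\le(68\beta)^{2+\alpha}+\sum_{k=1}^L(136\beta\epsilon_k)^{2+\alpha}\cdot\frac{2B}{\epsilon_k^\alpha}\cdot\frac{4\beta^2}{\epsilon_k^2}\le CL\beta^{4+\alpha}B .
$$
Outside $E$, the sum is at most $16T$. Hence $\mathbb E\sum_tf_{t,p_t}(\theta_t)\le CL\beta^{4+\alpha}B$.

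**From predictions to the estimate.** By convexity and Lemma 4,
$$\mathbb E_t\big[f_{t,p_t}(p_t)-f_{t,p_t}(\theta_t)\big]\le\mathbb E_t\langle g_t(p_t),\theta_t-p_t\rangle\le1/T.$$
Write $\theta_t-p_t=\sum_ic_iu_i$ in the eigenbasis of $\Sigma_t$. At level $k$ of (4), let $e$ collect the coordinates with $|c_i|\le\epsilon_k/\sqrt d$. Every other coordinate has $\epsilon_k^\alpha\le d^{\alpha/2}|c_i|^\alpha$. Thus
$$
\ell_{\Sigma_t}(\theta_t-p_t)\le(L+1)d^{\alpha/2}\sum_i\sigma_i|c_i|^{2+\alpha}\le8(L+1)d^{\alpha/2}\big(f_{t,p_t}(p_t)+f_{t,p_t}(\theta_t)\big).
$$
Summing over $t$ gives $\mathcal L\le CL^2d^{\alpha/2}\beta^{4+\alpha}B\le Cd^{2+\alpha}L^5B$. ∎

## B PROOF : LOWER BOUNDS ON THE BALL

We prove the lower bounds of Corollary 11 by adapting the hypercube argument of [19, Chapter 24]. The action set is $\mathbb B$ and the noise is standard Gaussian.

Let $n=d-1$, $0<\delta\le1/8$ and $\delta\le s\le1/2$. For $\sigma\in\{\pm1\}^n$, put $\theta^\sigma=(\delta\sigma/\sqrt n,\ s)$. Its norm $\varrho$ lies in $[s,\sqrt2s]$. With $\tau=\delta/(\varrho\sqrt n)$, every $x\in\mathbb B$ satisfies
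$$
\Delta_{\theta^\sigma}(x)\ge\frac\varrho2\,\|x-\theta^\sigma/\varrho\|^2\ge\frac\varrho2\sum_{i\le n}(x_i-\tau\sigma_i)^2 .
$$

Draw $\sigma$ uniformly and run any algorithm for $H\le n^2s^2/(16\delta^4)$ rounds. Let $A_i=\mathbb E\sum_t(X_{t,i}-\tau\sigma_i)^2$. We claim that $A_i\ge H\tau^2/2$.

We may assume $A_i\le H\tau^2$, which implies $\mathbb E\sum_tX_{t,i}^2\le4H\tau^2$. The KL divergence caused by flipping $\sigma_i$, averaged over $\sigma$, is then at most $8H\tau^2\delta^2/n\le1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Since $(x-\tau)^2+(x+\tau)^2\ge2\tau^2$, pairing each $\sigma$ with its flip proves the claim. The expected regret is therefore at least
$$\varrho nH\tau^2/4\ge H\delta^2/(6s).$$

Now redraw $\sigma$ independently every $H=\lfloor n^2s^2/(16\delta^4)\rfloor\ge1$ rounds. The bound applies conditionally to each block, including a shorter final block. The total expected regret is thus at least $T\delta^2/(6s)$. The left side of (2) is at most
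$$(T/H)(2\delta)^\alpha\le CT\delta^{4+\alpha}/(d^2s^2).$$

For part (a), take $s=\delta=c(d^2B/T)^{1/(2+\alpha)}$. For part (b), take $s=1/2$ and $\delta=c(d^2B/T)^{1/(4+\alpha)}$, so that $\theta^\sigma\in\Theta_0$. For a small enough absolute constant $c$, both choices satisfy (2) and give the stated rates. ∎
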